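# Duality for multiobjective problems with D.C. constraints by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong duality theorem of Boţ and Wanka for properly efficient solutions of multiobjective problems with convex objectives and D.C. constraints $g_i-h_i\le 0$. Under continuity, subdifferentiability and Slater-type assumptions implied by theirs, the weights, multipliers and subgradients of a dual solution are read off from one separating hyperplane. Equality of the objective values is obtained for arbitrary extended real-valued convex $g_i$. Efficiency of the dual solution is obtained when at most one $g_i$ equals $-\infty$ at the primal solution, in particular for proper $g_i$. An example shows that the efficiency assertion, as originally printed, can fail otherwise, and we prove a corrected assertion that covers this case too.

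**Key words:** Multiobjective optimization, D.C. constraints, Conjugate duality, Proper efficiency, Separation

## 1. Introduction

Martínez-Legaz and Volle [9] represented a set defined by several D.C. inequalities as a union of convex sets. On this basis Boţ and Wanka [3] carried the multiobjective conjugate duality of [11] over to D.C. constraints. Their main result, Theorem 4.2 in [3], states that under a constraint qualification every properly efficient value is attained at a Pareto-efficient solution of one of a family of dual problems.

The proof in [3] finds the dual variables in three stages. The weights come from Geoffrion's scalarization theorem [6], the multipliers from the stability theory of perturbed convex programs [5], and the subgradients from the formula for the conjugate of a sum. Each of these tools rests on its own separation argument. Later treatments of the convex case also pass through a scalar problem and its dual (see [1], [2]).

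The aim of this paper is to find all these variables at once. We use no scalar problem, no scalar duality and no sum formula. The only result quoted is the separation theorem for two convex sets. The constraint qualification is needed for just one member of the family of duals, whereas [3] assumes it for all of them.

The ingredients are classical, and our contribution is their combination. The linearization of the constraints comes from [9]. Expressing proper efficiency by an enlarged cone is the idea of Henig [7], and polyhedral cones like ours are used by Kaliszewski [8]. Separating epigraph-like sets is the usual way to Fenchel duality (cf. [10]), and Dinh and Long [4] separate in the product of the image and perturbation spaces to study weak infima. The dual problem, the distribution of the multiplier among the objectives and the weighted-sum argument for weak duality are those of [3].

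Section 2 fixes the setting, Section 3 contains the separation, and Section 4 derives weak and strong duality. In the last section we turn to convex constraints. There we show that the efficiency assertion of [3] needs a correction when two constraint functions take the value $-\infty$ at the primal solution.

## 2. The problem and its convex subproblems

Let $X$ be a real Hausdorff locally convex space with topological dual $X^*$, and write $I_n=\{1,\dots,n\}$. Inequalities between vectors are understood componentwise, and $e_j$ denotes the $j$-th unit vector. We study

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A} f(x),\qquad \mathcal A=\{x\in X: g_i(x)-h_i(x)\le 0,\ i\in I_m\},$$

where $f=(f_1,\dots,f_k)^T$ and $g=(g_1,\dots,g_m)^T$. The functions $f_j,g_i,h_i:X\to\overline{\mathbb R}$ have convex epigraphs, and the $f_j$ are proper. We assume that $\mathcal A\neq\emptyset$ and that each $h_i$ is subdifferentiable, hence finite, at every point of $\mathcal A$.

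The arithmetic is that of [3]. A sum containing a term $+\infty$ equals $+\infty$, a difference $r-s$ means $r+(-s)$, and

$$0\cdot(+\infty)=+\infty,\qquad 0\cdot(-\infty)=0. \tag{1}$$

Products with non-zero factors follow the rule of signs. The conjugate of $\varphi:X\to\overline{\mathbb R}$ is $\varphi^*(p)=\sup_{x\in X}\{\langle p,x\rangle-\varphi(x)\}$.

**DEFINITION 2.1** *A point $\bar x\in\mathcal A$ is Pareto-efficient if $x\in\mathcal A$ and $f(x)\le f(\bar x)$ imply $f(x)=f(\bar x)$. For maximum problems the inequality is reversed.*

**DEFINITION 2.2** ([6]) *A Pareto-efficient point $\bar x$ is properly efficient if there is $M>0$ with the following property. Whenever $x\in\mathcal A$ and $f_i(x)<f_i(\bar x)$, some $j\in I_k$ satisfies $f_j(x)>f_j(\bar x)$ and*

$$\frac{f_i(\bar x)-f_i(x)}{f_j(x)-f_j(\bar x)}\le M. \tag{2}$$

We shall apply (2) only to points $x$ with $f(x)\in\mathbb R^k$.

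Let $\Pi$ be the set of all $x^*=(x_1^*,\dots,x_m^*)\in (X^*)^m$ with $h_i^*(x_i^*)-g_i^*(x_i^*)\le0$ for $i\in I_m$. For $x^*\in\Pi$ the numbers $h_i^*(x_i^*)$ are real. Indeed, the defining inequality excludes $+\infty$, and the finiteness of $h_i$ on $\mathcal A$ excludes $-\infty$. Put

$$\tilde g_i(x)=g_i(x)+h_i^*(x_i^*)-\langle x_i^*,x\rangle,\qquad \mathcal A_{x^*}=\{x\in X:\tilde g(x)\le 0\}.$$

The functions $\tilde g_i$ are convex. Since $\langle x_i^*,\cdot\rangle-h_i^*(x_i^*)$ is a real-valued minorant of $h_i$, we have $\mathcal A_{x^*}\subseteq\mathcal A$.

**PROPOSITION 2.1** (cf. [9]) *If $\bar x\in\mathcal A$ and $x_i^*\in\partial h_i(\bar x)$ for $i\in I_m$, then $x^*\in\Pi$ and $\bar x\in\mathcal A_{x^*}$.*

**Proof.** Both claims follow from the chain below, whose first term is real:

$$h_i^*(x_i^*)=\langle x_i^*,\bar x\rangle-h_i(\bar x)\le\langle x_i^*,\bar x\rangle-g_i(\bar x)\le g_i^*(x_i^*).\qquad\square$$

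For a given $x^*\in\Pi$ we use the following constraint qualification.

$(CQ_{x^*})$ *There is $x'\in X$ at which all $f_j$ are finite and continuous and all $\tilde g_i$ are negative.*

**REMARK 2.1** Theorem 4.2 in [3] assumes that the $f_j$ are continuous at the points of $\bigcap_j\operatorname{dom}f_j$. It also assumes that, for every $x^*\in\Pi$, this set contains a point at which all $\tilde g_i$ are negative. These hypotheses give $(CQ_{x^*})$ for every $x^*\in\Pi$.

## 3. Optimality conditions by separation

We need the separation theorem in the following form ([12], Theorem 1.1.3). *If $C$ and $D$ are disjoint non-empty convex subsets of a real topological vector space and $C$ has an interior point, then $\sup_D L\le\inf_C L$ for some continuous linear functional $L\ne0$.*

**THEOREM 3.1** *Let $\bar x$ be properly efficient to $(P)$, and let $x^*\in\Pi$ satisfy $\bar x\in\mathcal A_{x^*}$ and $(CQ_{x^*})$. Then $f(\bar x)\in\mathbb R^k$, and there are $\lambda\in\operatorname{int}(\mathbb R^k_+)$, $\mu\in\mathbb R^m_+$ and $p_1,\dots,p_k\in X^*$ such that*

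$$(i)\quad \inf_{x\in X}\big[f_j(x)-\langle p_j,x-\bar x\rangle\big]=f_j(\bar x),\qquad j\in I_k,$$

$$(ii)\quad \inf_{x\in X}\Big[\mu^T\tilde g(x)+\Big\langle\sum_{j=1}^k\lambda_jp_j,\,x-\bar x\Big\rangle\Big]=0.$$

**Proof.** Take $M$ from Definition 2.2 and $x'\in\mathcal A$ from $(CQ_{x^*})$. If some $f_i(\bar x)$ were $+\infty$, the quotient in (2) for $x=x'$ would be $+\infty$. So $f(\bar x)\in\mathbb R^k$.

*The two sets.* Let $C$ consist of those $(a,b,z)\in\mathbb R^k\times\mathbb R^m\times X^k$ for which some $x\in X$ satisfies

$$f_j(x+z_j)-f_j(\bar x)\le a_j\quad(j\in I_k),\qquad \tilde g(x)\le b. \tag{3}$$

As a projection of a convex set, $C$ is convex. Taking $x=\bar x$ shows that $0\in C$. Taking $x=x'$ and using $(CQ_{x^*})$, we see that $(a',0,0)$ is an interior point of $C$, where $a'_j=f_j(x')-f_j(\bar x)+1$. Next, let

$$N=\Big\{a\in\mathbb R^k:\ \sum_{l=1}^k a_l+kMa_j<0\ \text{ for all } j\in I_k\Big\}.$$

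This is an open convex cone containing $-e_1,\dots,-e_k$.

The sets $C$ and $D=N\times\{0\}\times\{0\}$ are disjoint. Otherwise (3) yields $x\in\mathcal A_{x^*}\subseteq\mathcal A$ and $a\in N$ with $d:=f(x)-f(\bar x)\le a$, so that $d\in N$. The smallest component $d_i$ of $d$ is then negative, and (2) gives an index $j$ with $d_i+Md_j\ge0$. Hence $\sum_l d_l+kMd_j\ge k(d_i+Md_j)\ge0$, contrary to $d\in N$.

*The hyperplane.* Since $0\in C$ and $D$ is a cone, separation gives a non-zero functional

$$L(a,b,z)=\lambda^Ta+\mu^Tb-\sum_{j=1}^k\langle u_j,z_j\rangle,\qquad u_j\in X^*,$$

with $L\ge0$ on $C$ and $L\le 0$ on $D$. A non-zero linear functional has no local extremum. Therefore $\lambda^Ta'=L(a',0,0)>0$, and so $\lambda\ne0$. For the same reason $\lambda^Ta<0$ on the open set $N$, and $a=-e_j$ gives $\lambda_j>0$. From $(0,e_i,0)\in C$ we get $\mu_i\ge0$. Put $p_j=u_j/\lambda_j$.

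*Condition (i).* For $y\in\operatorname{dom}f_j$, the system (3) holds with $x=\bar x$, $a=(f_j(y)-f_j(\bar x))e_j$, $b=0$, $z_j=y-\bar x$ and $z_l=0$ for $l\neq j$. After division by $\lambda_j$, the inequality $L\ge0$ reads

$$f_j(y)-\langle p_j,y-\bar x\rangle\ge f_j(\bar x).$$

Equality holds at $y=\bar x$.

*Condition (ii).* Let $x\in X$. If some $\tilde g_i(x)=+\infty$, the bracket in (ii) is $+\infty$ by (1). Otherwise (3) holds with $a=0$, $z_1=\dots=z_k=\bar x-x$ and any real vector $b\ge\tilde g(x)$. Thus

$$\mu^Tb+\Big\langle\sum_{j=1}^k\lambda_jp_j,\,x-\bar x\Big\rangle\ge0.$$

By (1), the infimum of $\mu^Tb$ over these $b$ is $\mu^T\tilde g(x)$. So the bracket in (ii) is non-negative everywhere. At $\bar x$ it equals $\mu^T\tilde g(\bar x)\le0$, which proves (ii). $\square$

## 4. Duality for the problem with D.C. constraints

For $x^*\in\Pi$, the dual problem introduced in [3] is

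$$(D_{x^*})\qquad \operatorname*{v-max}_{(p,q,\lambda,t)\in\mathcal B_{x^*}}H(p,q,\lambda,t).$$

Its variables are $p\in(X^*)^k$, $q=(q^1,\dots,q^k)\in(\mathbb R^m)^k$ and $\lambda,t\in\mathbb R^k$. Its objective, denoted $h_{x^*}$ in [3], has the components

$$H_j=-f_j^*(p_j)-\big((q^j)^Tg\big)^*\Big(-s_j+\sum_{i=1}^m q_i^jx_i^*\Big)+t_j,\qquad s_j=\frac1{k\lambda_j}\sum_{l=1}^k\lambda_lp_l,$$

and its feasible set is

$$\mathcal B_{x^*}=\Big\{(p,q,\lambda,t):\ \lambda\in\operatorname{int}(\mathbb R_+^k),\ \ \sum_{j=1}^k\lambda_jq^j\ge0,\ \ \sum_{j=1}^k\lambda_jt_j=\sum_{j=1}^k\sum_{i=1}^m\lambda_jq_i^jh_i^*(x_i^*)\Big\}.$$

We centre this problem at a point $\bar x\in\mathcal A_{x^*}$ by replacing the variable $t$ with

$$\tau_j=t_j-\sum_{i=1}^mq_i^jh_i^*(x_i^*)+\langle s_j-p_j,\bar x\rangle,\qquad j\in I_k.$$

Since $\sum_j\lambda_j(s_j-p_j)=0$, the last constraint of $\mathcal B_{x^*}$ becomes $\lambda^T\tau=0$. Writing out the two conjugates gives

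$$H_j=\inf_{x\in X}\big[f_j(x)-\langle p_j,x-\bar x\rangle\big]+\inf_{x\in X}\big[(q^j)^T\tilde g(x)+\langle s_j,x-\bar x\rangle\big]+\tau_j. \tag{4}$$

Only real terms have been moved, so (4) remains valid when infinite values occur. Both duality theorems follow from this identity.

The vectors $q^j$ may have negative entries. When the $g_i$ are improper, this calls for one definition.

**DEFINITION 4.1** *An element of $\mathcal B_{x^*}$ is regular at $\bar x$ if none of the sums $\sum_{i}q_i^jg_i(\bar x)$, $j\in I_k$, contains both a term $+\infty$ and a term $-\infty$.*

Feasibility of $\bar x$ gives $g_i(\bar x)<+\infty$. Hence *every* element of $\mathcal B_{x^*}$ is regular at $\bar x$ if at most one $g_i(\bar x)$ equals $-\infty$. An element with all $q^j\ge0$ is regular in any case.

**THEOREM 4.1** *Let $x^*\in\Pi$ and $\bar x\in\mathcal A_{x^*}$, and let $(p,q,\lambda,t)\in\mathcal B_{x^*}$ be regular at $\bar x$. If $f(\bar x)\le H(p,q,\lambda,t)$, then $f(\bar x)=H(p,q,\lambda,t)$.*

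**Proof.** We first dispose of infinite values. As $f_j$ is proper, the first infimum in (4) is less than $+\infty$, and $H_j\ge f_j(\bar x)>-\infty$. So the second infimum, and with it $(q^j)^T\tilde g(\bar x)$, exceeds $-\infty$. If $g_i(\bar x)=-\infty$, regularity now gives $q_i^j\le0$ for all $j$, and $\sum_j\lambda_jq_i^j\ge0$ forces $q^j_i=0$ for all $j$. By (1), such indices contribute nothing at $\bar x$. Thus $(q^j)^T\tilde g(\bar x)$ is real. By (4) we get $H_j<+\infty$, so $H_j$ and $f_j(\bar x)$ are real as well.

Taking $x=\bar x$ in both infima of (4) and summing with the weights $\lambda_j$, we obtain

$$\lambda^TH\le\lambda^Tf(\bar x)+\Big(\sum_{j=1}^k\lambda_jq^j\Big)^T\tilde g(\bar x)+\lambda^T\tau\le\lambda^Tf(\bar x).$$

Since all $\lambda_j>0$ and $f(\bar x)\le H$, the two vectors are equal. $\square$

We come to the main result.

**THEOREM 4.2** *Let $\bar x$ be properly efficient to $(P)$. Choose $x_i^*\in\partial h_i(\bar x)$, $i\in I_m$, so that $x^*\in\Pi$ by Proposition 2.1, and assume $(CQ_{x^*})$. Then there is $(p,q,\lambda,t)\in\mathcal B_{x^*}$ with*

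$$f(\bar x)=H(p,q,\lambda,t).$$

*This element is regular at $\bar x$ and Pareto-efficient among the elements of $\mathcal B_{x^*}$ regular at $\bar x$. If at most one $g_i(\bar x)$ equals $-\infty$, in particular if the $g_i$ are proper, it is Pareto-efficient to $(D_{x^*})$.*

**Proof.** By Proposition 2.1, Theorem 3.1 applies and provides $\lambda$, $\mu$ and $p$. Put $q^j=\mu/(k\lambda_j)\ge0$, and choose $t$ so that $\tau=0$. The resulting element is feasible and regular at $\bar x$. In (4), the first infimum is $f_j(\bar x)$ by (i). The second is $1/(k\lambda_j)$ times the infimum in (ii), hence $0$. So $H=f(\bar x)$, and the efficiency assertions follow from Theorem 4.1. $\square$

**REMARK 4.1** Under the hypotheses of [3], every choice of subgradients satisfies $(CQ_{x^*})$, by Remark 2.1. We have therefore proved all of Theorem 4.2 in [3] except the comparison with non-regular dual elements. Such elements exist only if at least two of the values $g_i(\bar x)$ are $-\infty$, and Example 5.1 shows that for them the assertion can be false.

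**REMARK 4.2** For the scalar dual, Remark 3.1 in [3] sets the multiplier of $g_i$ equal to zero whenever $g_i$ takes the value $-\infty$ on $\bigcap_l\operatorname{dom}g_l$. Suppose that this rule is also imposed on every $q^j$ in $(D_{x^*})$. Then all dual elements are regular at $\bar x$, and the element constructed above obeys the rule by (ii). With this reading of the dual, Theorem 4.2 gives Pareto-efficiency for arbitrary extended real-valued convex $g_i$.

## 5. The case of convex constraints

Let $h_i=0$ for $i\in I_m$. Then $h_i^*$ is the indicator function $\delta_{\{0\}}$, so $\Pi=\{0\}$ and $\tilde g=g$. The family of duals reduces to one problem $(D_0)$, whose last constraint is $\lambda^Tt=0$. Theorem 4.2 gives the following statement (cf. [11] and Theorem 6.2 in [3]).

**THEOREM 5.1** *Let $h_i=0$, $i\in I_m$, and suppose that at some point all $f_j$ are finite and continuous and all $g_i$ are negative. If $\bar x$ is properly efficient to $(P)$ and at most one $g_i(\bar x)$ equals $-\infty$, then $(D_0)$ has a Pareto-efficient solution with objective value $f(\bar x)$.*

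The restriction on the values $g_i(\bar x)$ cannot be removed.

**EXAMPLE 5.1** Let $X=\mathbb R$, $k=m=2$, $f_1(x)=f_2(x)=x^2$, $h_1=h_2=0$ and

$$g_1(x)=g_2(x)=\begin{cases}-\infty,&x<1,\\ 0,&x=1,\\ +\infty,&x>1.\end{cases}$$

All these functions are convex, and $\mathcal A=(-\infty,1]$. The hypotheses of [3] hold with $x'=0$. The point $\bar x=0$ is properly efficient, with $f(\bar x)=(0,0)^T$. Consider the dual feasible element

$$p=(2,2),\qquad q^1=-q^2=(1,-1)^T,\qquad \lambda=(1,1)^T,\qquad t=0.$$

For $x\ne1$, each sum $(q^j)^Tg(x)$ contains a term $+\infty$. Hence $(q^j)^Tg=\delta_{\{1\}}$, whose conjugate is $w\mapsto w$. Since $f_j^*(2)=1$ and $s_j=2$, we find

$$H_j=-1-(-2)=1>0=f_j(\bar x),\qquad j=1,2.$$

So no dual element with value $f(\bar x)$ is Pareto-efficient to $(D_0)$, the only member of the family. Read literally, Theorems 4.1 and 4.2 in [3] both fail here. The reason is that the proof of the former uses the identity

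$$\sum_j\lambda_j\big((q^j)^Tg(x)\big)=\Big(\sum_j\lambda_jq^j\Big)^Tg(x).$$

At $x=0$ its left side is $+\infty$ and its right side is $0$.

**REMARK 5.1** The one separation left in our proof reflects the content of the theorem. Take $k=m=1$, $h_1=0$, $g_1=\delta_{\{\bar x\}}-1$ and any continuous convex $f_1:X\to\mathbb R$. Theorem 5.1 yields $p\in X^*$ and $q\ge0$ with $f_1(\bar x)=-f_1^*(p)+\langle p,\bar x\rangle-q$, whence $p\in\partial f_1(\bar x)$. Strong duality thus contains the subdifferentiability of continuous convex functions, which is a form of the Hahn–Banach theorem.
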